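# POLYNOMIAL CONVERGENCE AND SHARP COMPLEXITY BOUNDS FOR HIGH-ORDER INTERIOR-POINT ALGORITHMS IN THE WIDE ALIZADEH–HAEBERLY–OVERTON NEIGHBORHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for the monotone semidefinite linear complementarity problem that work in the wide neighborhood defined by $XY+YX$. They start from a multiple of the identity that is feasible or dominates a solution up to a constant factor. We show that the Alizadeh–Haeberly–Overton predictor-corrector algorithm becomes polynomial when its directions are replaced by Taylor arcs of degree $\mathcal O(\log(n/\epsilon))$. It then needs $\mathcal O(n\log(1/\epsilon))$ iterations from a feasible start and $\mathcal O(n^{3/2}\log(1/\epsilon))$ otherwise, with two factorizations per iteration. Under strict complementarity it remains at least quadratically convergent. We also show that high order is necessary. For fixed $p$ and $n=2p+1$, the optimal worst-case number of steps for methods that stay in the neighborhood and combine $p$ directions per step is $\Theta(\epsilon^{-1/(2p+2)})$. For $p=1$, a single problem of order four attains this bound.

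**Key words.** semidefinite linear complementarity problem, semidefinite programming, interior-point algorithm, wide neighborhood, polynomial complexity, lower bound

**AMS subject classifications.** 90C22, 90C33, 90C51, 90C60

## 1. Introduction.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, and put $X\bullet Y=\mathrm{tr}(XY)$ and $X\circ Y=(XY+YX)/2$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ with direction space $\mathcal F_0$. We assume monotonicity, that is, $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The semidefinite linear complementarity problem (SDLCP) asks for

$$(X,Y)\in\mathcal F\quad\text{with}\quad X\succeq0,\quad Y\succeq0,\quad X\bullet Y=0.\tag{1.1}$$

The Alizadeh–Haeberly–Overton (AHO) direction [1] is the Newton direction for the equation $X\circ Y=\tau I$. Kojima, Shida, and Shindoh [5] used it in a predictor-corrector algorithm whose iterates range over a wide neighborhood, in which $X\circ Y\succeq(1-\gamma)\tau I$. They proved global convergence. Lu and Monteiro [6] found a gap in the local analysis, changed the corrector step length, and obtained quadratic convergence under strict complementarity.

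Neither paper bounds the number of iterations. Monteiro [9] proved polynomial convergence of the AHO direction in a narrow neighborhood, while the long-step theory of Monteiro and Zhang [11] covers a commutative class of directions that excludes it. High-order AHO methods were studied by Preiß and Stoer [13] and, without strict complementarity, by Mohammad-Nezhad, Sampourmahani, and Terlaky [8]. Their rate estimates involve problem-dependent constants. We know of no polynomial bound for an algorithm that ranges over the neighborhood of [5].

This paper has two purposes. The first is to prove such a bound. We replace the directions of [5, 6] by Taylor arcs of degree $p$, each computed from one factorization of the AHO system. Under the starting condition in the abstract, a logarithmic degree gives polynomial convergence for every $\gamma\in(0,1)$ (Theorem 3.4). Under strict complementarity the Q-order is at least $p+1$ (Theorem 4.3).

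The second purpose is to determine how large $p$ must be. A full-step method of order $p$ stays in the neighborhood and reaches $\tau\le\epsilon$ in $\mathcal O(\epsilon^{-1/(2p+2)})$ steps for fixed $n$ and $p$ (Theorem 5.1). No method that moves continuously in the neighborhood, combining $p$ directions per step, has a better exponent, however it chooses them (Theorem 5.3). Consequently, among orders that depend only on $L=\log(1/\epsilon)$, polynomial convergence is possible exactly from $p=\Omega(L/\log L)$ on (Corollary 5.5). We also give a fixed SDLCP on which the algorithms of [5, 6] do not even converge linearly (Theorem 5.4).

The main tool is a norm in which the AHO equation and its quadratic term obey estimates independent of the condition numbers of $X$ and $Y$. Conversion to the Frobenius norm loses a factor of order $\tau^{-1/2}$. This loss is incurred only once per arc, whatever its degree.

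Several ingredients come from earlier work. Power series steps and their majorization were used for linear programming in [4, 10]. The positivity of the quadratic form behind our norm underlies the existence results for the AHO direction [5, 14]. The local analysis adapts the rescaling of [7, 12] and the argument of [6, Lemma 3.5]. Counting the pieces of a trajectory in a neighborhood is the method of [2, 3], where the lower bounds require growing dimension.

Section 2 describes the algorithm. Sections 3 and 4 treat its global and local convergence. Section 5 contains the sharp bounds.

**1.1. Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $Z=(X,Y)$, $W=X\circ Y$, and

$$\mathcal J\Delta=\Delta X\circ Y+X\circ\Delta Y\qquad\text{for }\Delta=(\Delta X,\Delta Y).$$

For symmetric matrices, $T\bullet(A\circ B)=\mathrm{tr}(TAB)$ is symmetric in its three arguments. Unless we say otherwise, constants depend only on the parameter $\gamma$, an upper bound on $\zeta$, and, in case (I) below, $\omega^*$.

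## 2. A high-order predictor-corrector algorithm.

The algorithms of [5, 6] start at $(\sqrt{\mu^0}I,\sqrt{\mu^0}I)$. After scaling the problem, we may take this point to be $Z^0=(I,I)$. Their parameter $\theta$ then coincides with our $\tau$.

*Condition* 2.1. One of the following holds.

(F) $Z^0\in\mathcal F$.

(I) Problem (1.1) has a solution $Z^*$ with $X^*,Y^*\preceq\omega^*I$, where $\omega^*\ge1$.

Case (I) is Hypothesis 2.1 of [5]. Set $D=0$ and $\nu=\sqrt n$ in case (F), and $D=Z^0-Z^*$ and $\nu=n$ in case (I). Define $\mathcal F^\tau=\mathcal F+\tau D$. Modulo $\mathcal F_0$, the pair $D$ equals $Z^0-Z'$ for any $Z'\in\mathcal F$, so the algorithm does not need $Z^*$.

Fix $\gamma\in(0,1)$, $\zeta\ge1/\sqrt n$, and $\eta\in[1,\infty]$. Let

$$g(G)=\max\Big\{1-\lambda_{\min}(G),\ \frac{\mathrm{tr}\,G/n-1}{\zeta},\ \frac{\lambda_{\max}(G)-1}{\eta}\Big\},$$

$$\mathcal N(\gamma,\tau)=\{Z:\ X,Y\succ0,\ g(W/\tau)\le\gamma\}.$$

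For $\eta=\infty$ the last term of $g$ is omitted, and $\mathcal N$ is the neighborhood of [5, 6]. A finite $\eta$ gives a two-sided version. For $\alpha\in[0,1]$ we have

$$g((1-\alpha)G+\alpha I)=(1-\alpha)g(G),\qquad g(G+E)\le g(G)+\|E\|_F.\tag{2.1}$$

If $W\succ0$, then $X$ and $Y$ are nonsingular. Hence positive definiteness of $X$ and $Y$ persists along any curve on which $W\succ0$.

Let $Z\in\mathcal F^\tau\cap\mathcal N(\gamma,\tau)$, $\sigma\in[0,1]$, and $p\ge1$. Define $Z_j=(X_j,Y_j)$ by

$$\begin{aligned}\mathcal JZ_1&=(1-\sigma)\tau I-W,& Z_1&\in\mathcal F_0-\sigma\tau D,\\ \mathcal JZ_j&=-\sum_{i=1}^{j-1}X_i\circ Y_{j-i},& Z_j&\in\mathcal F_0\quad(2\le j\le p).\end{aligned}\tag{2.2}$$

These systems share one coefficient matrix, which is nonsingular by Lemma 3.1(a) below. The first one defines the AHO direction. The *arc of order $p$ with parameter $\sigma$* is $Z(\alpha)=Z+\sum_{j=1}^p\alpha^jZ_j$. It satisfies $Z(\alpha)\in\mathcal F^{(1-\alpha\sigma)\tau}$ and

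$$X(\alpha)\circ Y(\alpha)=(1-\alpha)W+\alpha(1-\sigma)\tau I+\sum_{l=p+1}^{2p}\alpha^lE_l,\tag{2.3}$$

where $E_l$ is the sum of $X_i\circ Y_j$ over $i+j=l$ with $1\le i,j\le p$. Put

$$\phi(\alpha)=\frac1\tau\sum_{l=p+1}^{2p}\alpha^l\|E_l\|_F .$$

ALGORITHM 2.2.

*Step* 0. Choose $\epsilon\ge0$ and a positive integer order $p(\tau)$ for each $\tau\in(0,1]$. Let $\tau^0=1$ and $k=0$.

*Step* 1 (predictor). Form the arc at $(Z^k,\tau^k)$ of order $p(\tau^k)$ with $\sigma=1$. Let $\gamma^k=g(X^k\circ Y^k/\tau^k)$ and

$$\begin{aligned}\hat\alpha_p&=\max\{\alpha\in[0,1]:\ \phi(\alpha)\le(\gamma-\gamma^k)(1-\alpha)\},\\ \check\alpha_p&=\max\{\alpha'\in[0,1]:\ Z(\alpha)\in\mathcal N(\gamma,(1-\alpha)\tau^k)\text{ for all }\alpha\in[0,\alpha')\}.\end{aligned}$$

Choose $\alpha_p\in[\hat\alpha_p,\check\alpha_p]$. Set $Z_c^k=Z(\alpha_p)$ and $\tau^{k+1}=(1-\alpha_p)\tau^k$.

*Step* 2. Stop if $\tau^{k+1}\le\epsilon$.

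*Step* 3 (corrector). Form the arc at $(Z_c^k,\tau^{k+1})$ of order $p(\tau^{k+1})$ with $\sigma=0$. Let

$$\hat\alpha_c=\max\{\alpha\in[0,1]:\ \phi(\alpha)\le\gamma\alpha/2\}.$$

Choose $\alpha_c\in[0,1]$ such that $Z^{k+1}=Z(\alpha_c)$ lies in $\mathcal N(\gamma(1-\hat\alpha_c/2),\tau^{k+1})$.

*Step* 4. Increase $k$ by one and return to Step 1.

By (2.1) and (2.3), the value of $g$ along the predictor arc is at most $\gamma^k+\phi(\alpha)/(1-\alpha)$. Along the corrector arc it is at most $(1-\alpha)\gamma+\phi(\alpha)$. Since $\phi(\alpha)/\alpha$ is nondecreasing, it follows that $\hat\alpha_p\le\check\alpha_p$ and that $\alpha_c=\hat\alpha_c$ is admissible. With this choice the whole corrector step stays in the neighborhood.

At termination the gap is at most $(1+\zeta\gamma)n\epsilon$, and the initial infeasibility has been multiplied by at most $\epsilon$. For $p=1$ and $\eta=\infty$, Algorithm 2.2 includes the algorithms of [5, 6] run with their longest predictor step and best corrector step.

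## 3. Polynomial convergence.

Let $X,Y\succ0$ and $W\succ0$. Put $\lambda=\lambda_{\min}(W)$, $\Lambda=\lambda_{\max}(W)$, and $M=Y^{1/2}X^{1/2}$. A real unit eigenvector $v$ of $XY$ has eigenvalue $v^TWv$. The spectrum of $XY$ therefore lies in $[\lambda,\Lambda]$, and

$$\|M\|\le\Lambda^{1/2},\qquad\|M^{-1}\|\le\lambda^{-1/2},\qquad Y\succeq\lambda X^{-1}.\tag{3.1}$$

For $T\in\mathcal S$ write $\hat T=Y^{1/2}TX^{1/2}$. Expanding the products gives

$$\|T\|_Z^2:=(X\circ T)\bullet(Y\circ T)=\tfrac12\|\hat T\|_F^2+\tfrac12\|W^{1/2}T\|_F^2.\tag{3.2}$$

Thus $\|\cdot\|_Z$ is a norm, and it is unchanged when $X$ and $Y$ are exchanged. Its dual norm is $\|R\|_Z^*=\max\{T\bullet R:\|T\|_Z\le1\}$.

Every pair $\Delta$ can be written uniquely as $(X\circ U,Y\circ V)$ with $U,V\in\mathcal S$. We define

$$|\Delta|_Z=\max\{\|U\|_Z,\|V\|_Z\}.$$

LEMMA 3.1. *The following statements hold.*

(a) *If $\Delta X\bullet\Delta Y\ge0$, then $|\Delta|_Z\le\|\mathcal J\Delta\|_Z^*$.*

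(b) *For any pairs $\Delta,\Delta'$, we have $\|\Delta X\circ\Delta Y'\|_Z^*\le3\Lambda^{1/2}\lambda^{-1}|\Delta|_Z|\Delta'|_Z$.*

(c) *For any $R\in\mathcal S$, we have $\|R\|_F\le(\|X\|\|Y\|)^{1/2}\|R\|_Z^*$.*

(d) *Both $\|X^{-1/2}\Delta XX^{-1/2}\|$ and $\|Y^{-1/2}\Delta YY^{-1/2}\|$ are at most $(2/\lambda)^{1/2}|\Delta|_Z$.*

*Proof.* (a) We have

$$U\bullet\mathcal J\Delta=\|U\|_Z^2+\Delta X\bullet\Delta Y,\tag{3.3}$$

and the same identity holds for $V$. The claim follows.

(b) Write $\Delta X=X\circ U$ and $\Delta Y'=Y\circ V$. For $T\in\mathcal S$, the number $4\,T\bullet(\Delta X\circ\Delta Y')$ is the sum of the four traces below. We rewrite them using $Y^{1/2}ABX^{1/2}=\hat AM^{-1}\hat B$:

$$\begin{aligned}\mathrm{tr}(TXUYV)&=\mathrm{tr}(\hat VM^{-1}\hat T\hat U^T),\\ \mathrm{tr}(TXUVY)&=\mathrm{tr}\big(\hat T(\hat VM^{-1}\hat U)^T\big),\\ \mathrm{tr}(TUXVY)&=\mathrm{tr}(\hat TM^{-1}\hat U\hat V^T),\\ \mathrm{tr}(TUXYV)&=\mathrm{tr}(M^T\hat VM^{-1}\hat TM^{-1}\hat U).\end{aligned}$$

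By (3.1), each has absolute value at most $\Lambda^{1/2}\lambda^{-1}\|\hat T\|_F\|\hat U\|_F\|\hat V\|_F$. Now apply (3.2) and $2^{3/2}<3$.

(c) Combine $\|R\|_F^2\le\|R\|_Z\|R\|_Z^*$ with $\|R\|_Z^2\le\|X\|\|Y\|\|R\|_F^2$.

(d) The two matrices are the symmetric parts of $M^{-1}\hat U$ and $\hat VM^{-1}$. ∎

LEMMA 3.2. *Assume Condition 2.1. There are constants $C_0,C_1\ge1$ such that, for $\tau\in(0,1]$, $Z\in\mathcal F^\tau\cap\mathcal N(\gamma,\tau)$, and $\sigma\in[0,1]$,*

$$\mathrm{tr}X+\mathrm{tr}Y\le C_0n,\qquad\|W-\tau I\|_Z^*\le C_1\sqrt{n\tau},$$

$$|Z_1|_Z\le\|W-\tau I\|_Z^*+C_1\sigma\nu\sqrt\tau .$$

*Proof.* In case (F), the first bound follows from $(X-I)\bullet(Y-I)\ge0$. For any solution $Z^*$, the difference $Z-(1-\tau)Z^*-\tau Z^0$ lies in $\mathcal F_0$. Monotonicity gives

$$\tau(\mathrm{tr}X+\mathrm{tr}Y)+(1-\tau)(X\bullet Y^*+X^*\bullet Y)\le X\bullet Y+\tau(n+\mathrm{tr}X^*+\mathrm{tr}Y^*),\tag{3.4}$$

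which proves the first bound in case (I).

The Cauchy–Schwarz inequality and (3.2) give $\|W\|_Z^*\le(2\,\mathrm{tr}W)^{1/2}$ and $\|I\|_Z^*\le(2n/\lambda)^{1/2}$. Since $\lambda\ge(1-\gamma)\tau$, the second bound follows.

Since $Z_1+\sigma\tau D\in\mathcal F_0$, Lemma 3.1(a) yields

$$|Z_1|_Z\le\|W-\tau I\|_Z^*+\sigma\tau\big(\|I\|_Z^*+\|\mathcal JD\|_Z^*+|D|_Z\big).$$

This finishes case (F). In case (I), write $D=(D_X,D_Y)$, so that $\|D_X\|\le\omega^*$. We have

$$T\bullet(D_X\circ Y)=\mathrm{tr}(\hat TM^{-1}Y^{1/2}D_XY^{1/2}),$$

and hence

$$\|D_X\circ Y\|_Z^*\le(2/\lambda)^{1/2}\omega^*\,\mathrm{tr}Y=\mathcal O(n/\sqrt\tau).$$

If $D_X=X\circ U$, then $\|U\|_Z^2=U\bullet(D_X\circ Y)$, so $\|U\|_Z$ obeys the same bound. The component $D_Y$ is treated symmetrically. ∎

LEMMA 3.3. *If $a\ge|Z_1|_Z$ and $b\ge3\Lambda^{1/2}/\lambda$, then*

$$|Z_j|_Z\le\frac{(4ab)^j}{4b},\qquad\|E_l\|_Z^*\le\frac{(4ab)^l}{4b}.$$

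*Proof.* Let $q_1=1$ and $q_j=\sum_{i=1}^{j-1}q_iq_{j-i}$. These are the Catalan numbers, so $q_j\le4^{j-1}$. Parts (a) and (b) of Lemma 3.1 and induction on (2.2) give $|Z_j|_Z\le q_jb^{j-1}a^j$. Part (b) then gives $\|E_l\|_Z^*\le q_lb^{l-1}a^l$. ∎

To count iterations we use the following fact. If $0<c,q\le1$ and $\tau^{k+1}\le(1-c(\tau^k)^q)\tau^k$, then $(\tau^k)^{-q}$ increases by at least $cq$ per step, because $(1-x)^{-q}\ge1+qx$. Starting from $\tau^0=1$, the level $\epsilon$ is therefore reached within

$$1+\epsilon^{-q}/(cq)\quad\text{steps}.\tag{3.5}$$

We can now prove the main result of this section.

THEOREM 3.4. *Assume Condition 2.1. Let $0<\epsilon\le1/2$ and $\kappa=\min\{n,\eta\}$. For any admissible step lengths, Algorithm 2.2 stops within*

(a) $\mathcal O\big(p\,\nu\sqrt\kappa\,(n^5/\epsilon)^{1/(2p)}\big)$ *iterations if the order is a constant $p$;*

(b) $\mathcal O\big(\nu\sqrt\kappa\log(1/\epsilon)\big)$ *iterations if $p(\tau)=\lceil\log_2(2n/\tau)\rceil$.*

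*Proof.* On $\mathcal N(\gamma,\tau)$ we have $\lambda\ge(1-\gamma)\tau$ and $\Lambda=\mathcal O(\kappa\tau)$. By Lemma 3.2, we may apply Lemma 3.3 with $a=2C_1\nu\sqrt\tau$ and $b=C_2\sqrt{\kappa/\tau}$, for a constant $C_2\ge1$. Put $\chi=4ab=8C_1C_2\nu\sqrt\kappa$. Lemma 3.1(c) and the trace bound give a constant $C_3\ge1$ such that, for both arcs,

$$\phi(\alpha)\le C_3n\tau^{-1/2}(\chi\alpha)^{p+1}\qquad\text{whenever }\chi\alpha\le1/2.$$

Define

$$s=s(\tau)=\frac1{2\chi}\Big(\frac{\gamma\sqrt\tau}{2C_3n\chi}\Big)^{1/p(\tau)}.$$

Then $\chi s\le1/2$ and $\phi(s)\le\gamma s/2$. The corrector at level $\tau^k$ therefore has $\hat\alpha_c\ge s(\tau^k)$, and so

$$\gamma-\gamma^k\ge\gamma s(\tau^k)/2.$$

This also holds for $k=0$, since $\gamma^0=0$. For the following predictor,

$$\phi(s/2)\le\phi(s)/4\le\gamma s/8\le(\gamma-\gamma^k)(1-s/2).$$

Consequently

$$\tau^{k+1}\le(1-s(\tau^k)/2)\,\tau^k.\tag{3.6}$$

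Note that $n\chi=\mathcal O(n^{5/2})$. Part (a) follows from (3.5) with $q=1/(2p)$. In case (b), we have $s(\tau)\ge c/\chi$ for a constant $c>0$, and the claim follows from (3.6). ∎

In the neighborhood of [5], part (b) gives $\mathcal O(n\log(1/\epsilon))$ iterations in case (F) and $\mathcal O(n^{3/2}\log(1/\epsilon))$ in case (I). For any fixed finite $\eta$, both bounds improve by a factor $\sqrt n$.

Each arc costs one factorization, $p$ solves, and $\mathcal O(p^2)$ matrix products. One may replace $\hat\alpha_p$ and $\hat\alpha_c$ by the largest powers of $1/2$ that satisfy their defining inequalities. This changes (3.6) only by a constant factor in $s$. The total number of arithmetic operations and square roots in case (b) is then polynomial in $n$ and $\log(1/\epsilon)$.

## 4. Local convergence.

In this section we assume Condition 2.1 and the following.

*Strict complementarity.* Problem (1.1) has a solution $\bar Z$ with $\bar X+\bar Y\succ0$.

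Constants may now depend on the problem, but not on the order. High local order for arcs of fixed degree was obtained in [13]. We give a proof for Algorithm 2.2 because its order varies.

After an orthogonal change of basis, partition every matrix as $\begin{pmatrix}X_B&X_J\\X_J^T&X_N\end{pmatrix}$ so that $\bar X_B\succ0$, $\bar Y_N\succ0$, and all other blocks of $\bar Z$ vanish. Let $\mathcal E$ be the space of pairs whose only nonzero blocks are $X_B$ and $Y_N$. Let $\mathcal K=\mathcal F_0\cap\mathcal E$, and let $\mathcal K'$ be a complement of $\mathcal K$ in $\mathcal F_0$. For $\tau>0$, each $Z\in\mathcal F^\tau$ has a unique representation

$$Z=\bar Z+u+\tau(Z^0-\bar Z+v),\qquad u\in\mathcal K,\quad v\in\mathcal K'.\tag{4.1}$$

LEMMA 4.1. *The quantities $u$, $v$, $X_B^{-1}$, and $Y_N^{-1}$ are bounded over all $Z\in\mathcal F^\tau\cap\mathcal N(\gamma,\tau)$ with $0<\tau\le1/2$.*

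*Proof.* Inequality (3.4), applied to $\bar Z$, gives $Z=\mathcal O(1)$ and $X_N,Y_B=\mathcal O(\tau)$. By (3.1), we have $Y_B\succeq\lambda(X^{-1})_B\succeq\lambda X_B^{-1}$. Hence $X_B^{-1}$ is bounded, and so is $Y_N^{-1}$ by symmetry.

The off-diagonal block of $W=\mathcal O(\tau)$ gives $X_BY_J+X_JY_N=\mathcal O(\tau)$. Put $x=\|X_J\|_F$. Then, for some $c>0$,

$$Y_J=\mathcal O(x+\tau),\qquad X_J\bullet Y_J\le-cx^2+\mathcal O(\tau x).$$

Outside the blocks $X_B$ and $Y_N$, the pairs $\tau v$ and $Z$ differ by $\mathcal O(\tau)$. These remaining blocks determine $\tau v$ linearly, because $\mathcal K'\cap\mathcal E=\{0\}$. Thus $\tau v=\mathcal O(x+\tau)$. Monotonicity applied to $\tau v$ now gives

$$0\le-2cx^2+\mathcal O(\tau(x+\tau)).$$

Therefore $x=\mathcal O(\tau)$, so $v$ and then $u$ are bounded. ∎

The product of the first component of one pair in $\mathcal E$ and the second component of another is zero. Hence $\Phi(u,v,\tau)=X\circ Y/\tau$, with $Z$ given by (4.1), is a polynomial map. Let $\mathcal C$ be the closure of the set of triples $(u,v,\tau)$ in Lemma 4.1. This set is compact.

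LEMMA 4.2. *The derivative of $\Phi$ with respect to $(u,v)$ is nonsingular on $\mathcal C$.*

*Proof.* For $\tau>0$ this follows from Lemma 3.1(a). Let $\tau=0$, and put $\tilde Z=\bar Z+u$ and $Z'=Z^0-\bar Z+v$. The blocks of $\Phi$ are

$$\tilde X_B\circ Y'_B,\qquad X'_N\circ\tilde Y_N,\qquad\tfrac12(\tilde X_BY'_J+X'_J\tilde Y_N).$$

By continuity, the first two are positive definite and their factors are positive semidefinite. The factors are therefore positive definite.

Let $du=(P,Q)\in\mathcal K$ and $dv=(P',Q')\in\mathcal K'$ form a kernel vector. Monotonicity applied to $t\,du+dv$ for all real $t$ gives

$$P_B\bullet Q'_B+P'_N\bullet Q_N=0.$$

Apply (3.3) to each of the two diagonal block equations. It shows that both terms are nonpositive, and that they vanish only if $P_B=0$ and $Q_N=0$. Thus $du=0$, and the diagonal equations give $Q'_B=0$ and $P'_N=0$.

The remaining equation is $\tilde X_BQ'_J+P'_J\tilde Y_N=0$. Therefore

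$$0\le P'\bullet Q'=-2\|\tilde X_B^{-1/2}P'_J\tilde Y_N^{1/2}\|_F^2.$$

It follows that $P'_J=Q'_J=0$, so $dv\in\mathcal K'\cap\mathcal E=\{0\}$. ∎

THEOREM 4.3. *Assume Condition 2.1 and strict complementarity, and run Algorithm 2.2 with $\epsilon=0$ and any orders $p(\tau)\ge1$. Either it stops at a solution, or $\tau^k\to0$ and there is a constant $C$ such that*

$$\tau^{k+1}\le(C\tau^k)^{p(\tau^k)+1}\qquad\text{for all large }k.$$

*Proof.* Since $s(\tau)$ is smallest for $p=1$, inequality (3.6) shows that $\tau^k\to0$.

By Lemma 4.2, compactness, and the holomorphic implicit function theorem, there is an $r>0$ with the following property. At each point of $\mathcal C$, with value $G_0$ of $\Phi$, the equation $\Phi(u,v,t)=G$ has a holomorphic solution $(u,v)$ through that point for complex $|t-\tau|\le r$ and $\|G-G_0\|\le r$. These solutions are uniformly bounded.

For the corrector, take $t=\tau$ and $G=(1-\alpha)W/\tau+\alpha I$. The resulting curve is holomorphic on a fixed disc $|\alpha|\le r'$. Its Taylor coefficients satisfy (2.2) and so are the $Z_j$. Cauchy's estimates give $Z_j=u_j+\tau v_j$ with $u_j\in\mathcal E$ and $u_j,v_j=\mathcal O((r')^{-j})$. Hence

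$$X_i\circ Y_j=\mathcal O(\tau(r')^{-i-j}),$$

and $\phi(\alpha)=\mathcal O(\alpha^2)$ for $\alpha\le r'/2$, uniformly in $p$. Thus $\gamma-\gamma^k\ge c>0$ for large $k$.

For the predictor, take $t=(1-\alpha)\tau$ and $G=W/\tau$. This curve is holomorphic and bounded for $|\alpha|\le r/\tau$, so $Z_j=\mathcal O((\tau/r)^j)$. For $\tau\le r/4$ we obtain $\tau\phi(1)=\mathcal O((2\tau/r)^{p+1})$. The definition of $\hat\alpha_p$ gives $1-\hat\alpha_p\le\phi(1)/c$, which proves the claim. ∎

## 5. Sharp bounds for a fixed order.

**5.1. A full-step algorithm.** Shorter steps improve the exponent in Theorem 3.4(a). With the constants of Lemma 3.2, set

$$c_1=\min\Big\{2^{-14},\frac{\gamma}{4C_0}\Big\},\qquad\sigma(\tau)=\frac1{128C_1\nu}\Big(\frac{c_1\sqrt\tau}n\Big)^{1/(p+1)}.$$

The *full-step algorithm* starts at $(Z^0,1)$. At $(Z,\tau)$ it forms the arc of order $p$ with $\sigma=\sigma(\tau)$ and moves to $Z^+=Z(1)$ and $\tau^+=(1-\sigma)\tau$.

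THEOREM 5.1. *Assume Condition 2.1 and let $0<\epsilon\le1/2$. The arcs of the full-step algorithm satisfy $Z(\alpha)\in\mathcal N(\gamma,(1-\alpha\sigma)\tau)$ for all $\alpha\in[0,1]$. The algorithm reaches $\tau\le\epsilon$ within $\mathcal O\big(p\,\nu\,(n^2/\epsilon)^{1/(2p+2)}\big)$ steps.*

*Proof.* We show by induction that $Z\in\mathcal F^\tau\cap\mathcal N(\gamma,\tau)$ and

$$\|W-\tau I\|_Z^*\le c_1\tau/n.\tag{5.1}$$

This holds initially. Lemmas 3.1(c) and 3.2 turn (5.1) into $\|W-\tau I\|_F\le\gamma\tau/4$. We may therefore take $b=8/\sqrt\tau$ in Lemma 3.3.

Put $h=c_1\sqrt\tau/n$ and $r=h^{1/(p+1)}/2$. Since $h\le2^{-14}$, we have $h\le r/64$. Lemma 3.2 then allows $a=r\sqrt\tau/32$, so that $4ab=r\le1/2$. Lemma 3.3 gives

$$\sum_j|Z_j|_Z\le\frac{\sqrt\tau}{32},\qquad\sum_l\|E_l\|_Z^*\le\frac{c_1\tau}{64n}.\tag{5.2}$$

Let $\tau(\alpha)=(1-\alpha\sigma)\tau\ge\tau/2$. By (2.3),

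$$X(\alpha)\circ Y(\alpha)-\tau(\alpha)I=(1-\alpha)(W-\tau I)+\sum_l\alpha^lE_l.$$

The right-hand side has $\|\cdot\|_Z^*$-norm at most $c_1\tau/n$. Its Frobenius norm is therefore at most $\gamma\tau(\alpha)/2$, and the arc stays in the neighborhood.

Lemma 3.1(d) and (5.2) give $X^+\succeq\frac{15}{16}X$ and $Y^+\succeq\frac{15}{16}Y$. Moreover, $W^+\succeq\tau I/4\succeq W/5$. By (3.2), it follows that $\|T\|_{Z^+}\ge\|T\|_Z/3$ for all $T$. Hence

$$\|W^+-\tau^+I\|_{Z^+}^*\le\frac{3c_1\tau}{64n}\le\frac{c_1\tau^+}n.$$

This completes the induction. The step count follows from (3.5) with $q=1/(2p+2)$. ∎

**5.2. Lower bounds.** We prove the lower bounds in a larger neighborhood. For $K\ge1$, let $\mathcal M(K,\tau)$ consist of the pairs $X,Y\succ0$ with

$$\lambda_{\min}(XY)\ge\tau/K,\qquad X\bullet Y\le Kn\tau,\qquad\|X\circ Y\|\le Kn\tau.$$

A *$K$-path to accuracy $\epsilon$* is a continuous curve that starts at $Z^0$ and has each of its points in $\mathcal F^\tau\cap\mathcal M(K,\tau)$ for some $\tau\in(0,1]$, with $\tau\le\epsilon$ at its last point. A *$p$-piece* is a subarc contained in an affine subspace of dimension $p$. Any step along a curve built from $p$ directions is a $p$-piece.

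Take $K=\max\{2(1+\zeta\gamma),4/(1-\gamma)\}$. Then $\mathcal N(\gamma,\tau)\subset\mathcal M(K,\tau)$, and the algorithms of [5, 6] trace $K$-paths with two $1$-pieces per iteration. Only their corrector segments need checking, since for these just the endpoints are required to lie in $\mathcal N(\gamma,\tau)$.

On such a segment, $X$ and $Y$ dominate half their values at the nearer endpoint. This gives $\lambda_{\min}(XY)\ge(1-\gamma)\tau/4$. By (2.3), the term $\alpha_c^2E_2$ is a difference of two positive semidefinite matrices of trace at most $(1+\zeta\gamma)n\tau$. This gives the other two inequalities.

We now construct the hard problems. Let $n=2p+1$, $H=\sum_{k=1}^p1/k$, and $0<\beta\le1/(16p^3)$. Consider the block diagonal matrices $X$ with blocks

$$\begin{pmatrix}1+\xi/k&\beta(1-z_k)\\\beta(1-z_k)&z_k\end{pmatrix}\quad(1\le k\le p),\qquad x_0=1-H\xi.$$

As $\xi,z_1,\dots,z_p$ vary, they form an affine space $I+\mathcal L$. Put $\mathcal F=(I+\mathcal L)\times(I+\mathcal L^\perp)$. This is a primal-dual pair of semidefinite programs, and $Z^0\in\mathcal F$.

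Denote the corresponding diagonal blocks of $Y$ by $\begin{pmatrix}s_k&y_k\\y_k&w_k\end{pmatrix}$ and $y_0$. The constraints on $Y$ are

$$w_k=1+2\beta y_k,\qquad Hy_0=\sum_{k=1}^ps_k/k.\tag{5.3}$$

This problem has a strictly complementary solution with $X,Y\preceq3I$. To see this, take $\xi=1/H$ and choose $z_k\in(0,1)$ so that the $k$th block of $X$ is singular. Its kernel is spanned by $e_k=(t_k,-1)^T$ for some $t_k\in(0,1)$. Let $Y$ be block diagonal with blocks $e_ke_k^T/(1+2\beta t_k)$ and with $y_0>0$ given by (5.3).

LEMMA 5.2. *Let $Z\in\mathcal F\cap\mathcal M(K,\tau)$ and $\delta=1/(2K^2n)$.*

(a) *If $x_0\le\delta$, then $Kn\tau\le p\beta^2$.*

(b) *If $Kn\tau\le p\beta^2$, then $x_0\le16Kn\tau/\beta^2$ and*

$$|(1+\xi/k)y_k+\beta|\le3p\beta^2\qquad(1\le k\le p).\tag{5.4}$$

*Proof.* Let $X'\succeq0$ be the feasible matrix with $\xi=0$ and all $z_k=\beta^2$. We have $X'\bullet Y\ge y_0$ and $(X'-X)\bullet Y=\mathrm{tr}(X'-X)$. Hence

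$$y_0+\sum_kz_k\le X\bullet Y+p\beta^2\le Kn\tau+p\beta^2.\tag{5.5}$$

(a) Since $Y\succeq(\tau/K)X^{-1}$, we have $y_0\ge\tau/(Kx_0)\ge2Kn\tau$. Now use (5.5).

(b) By (5.5) and (5.3), we have $z_k\le2p\beta^2$ and $s_k\le2p^3\beta^2$. The inequality $y_k^2\le s_k(1+2\beta y_k)$ then gives $|y_k|\le2\sqrt{s_k}\le3p^2\beta$. The off-diagonal entry in the $k$th block of $X\circ Y$ yields

$$|(1+\xi/k+z_k)y_k+\beta(1-z_k)(1+s_k+2\beta y_k)|\le2p\beta^2.$$

The expression inside the absolute value differs from the one in (5.4) by at most

$$z_k|y_k|+\beta(z_k+s_k+2\beta|y_k|)\le16p^3\beta^3\le\beta^2.$$

This proves (5.4).

Since $0<1+\xi/k\le2$ and $3p\beta\le1/2$, it follows that $y_k\le-\beta/4$. Thus $w_k\le1$ and $s_k\ge\beta^2/16$. By (5.3), $y_0\ge\beta^2/16$. The bound on $x_0$ follows from $x_0y_0\le X\bullet Y\le Kn\tau$. ∎

The lemma forces every path to travel a fixed distance close to the rational curve $y_k=-\beta k/(k+\xi)$. An affine subspace of dimension $p$ can stay close to only a short part of this curve.

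THEOREM 5.3. *There is an absolute constant $c>0$ with the following property. Let $p\ge1$, $n=2p+1$, $K\ge1$, and $0<\epsilon\le2^{-16}K^{-3}n^{-8}$. There is a semidefinite program of order $n$, with $Z^0$ feasible and with a strictly complementary solution, on which every $K$-path to accuracy $\epsilon$ needs at least*

$$c\,K^{-3}n^{-4}\,\epsilon^{-1/(2p+2)}$$

*$p$-pieces. Its data are rational, of bit length polynomial in $n$ and $\log(1/\epsilon)$.*

*Proof.* Use the problem above, with $\beta$ a power of two such that

$$64K^3n^2\epsilon\le\beta^2<256K^3n^2\epsilon.$$

The bound on $\epsilon$ ensures that $\beta\le1/(16p^3)$. The path starts with $x_0=1$ and, by Lemma 5.2(b), ends with $x_0\le\delta/2$. Hence $\xi$ takes every value in

$$\mathcal I=[(1-\delta)/H,\ (1-\delta/2)/H]\subset[0,1],$$

an interval of length at least $1/(4K^2n^2)$. At every point of the path with $\xi\in\mathcal I$, Lemma 5.2 gives

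$$\Big|\frac1{\xi+k}+\frac{y_k}{k\beta}\Big|\le3p\beta\qquad(1\le k\le p).\tag{5.6}$$

The values in $\mathcal I$ taken by $\xi$ on one $p$-piece form an interval. Suppose that its length is $(p+1)h>0$. Choose $p+2$ points $Z^{(0)},\dots,Z^{(p+1)}$ of the piece whose coordinates $\xi_i\in\mathcal I$ have spacing $h$. These points are affinely dependent, so there are numbers $t_i$ with

$$\sum_it_i=0,\qquad\sum_it_iZ^{(i)}=0,\qquad\sum_i|t_i|=1.$$

Since $\xi$ and $y_k$ are affine functions of $Z$, we obtain from (5.6) that

$$\sum_it_i\xi_i=0,\qquad\Big|\sum_i\frac{t_i}{\xi_i+k}\Big|\le3p\beta.\tag{5.7}$$

Choose $j$ with $|t_j|\ge1/(p+2)$, and expand in partial fractions:

$$f(\xi)=\frac{\prod_{i\ne j}(\xi-\xi_i)}{\prod_{k=1}^p(\xi+k)}=\xi+a_0+\sum_{k=1}^p\frac{a_k}{\xi+k}.$$

The residues satisfy $|a_k|\le(p+1)^{p+1}/((k-1)!\,(p-k)!)$. The function $f$ vanishes at $\xi_i$ for $i\ne j$, and $|f(\xi_j)|\ge h^{p+1}/(p+1)!$. Therefore (5.7) implies

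$$\frac{h^{p+1}}{(p+2)!}\le\Big|\sum_it_if(\xi_i)\Big|\le3p\beta\,\frac{2^{p-1}(p+1)^{p+1}}{(p-1)!}.$$

Taking roots gives

$$(p+1)h\le Cn^2\beta^{1/(p+1)}\le C'Kn^2\epsilon^{1/(2p+2)}$$

with absolute constants $C$ and $C'$. The pieces must cover $\mathcal I$, and the theorem follows. ∎

The problem in Theorem 5.3 depends on $\epsilon$. For first-order methods, one problem suffices.

THEOREM 5.4. *There is a monotone SDLCP of order $4$, satisfying (I) with $\omega^*=1$, on which every $K$-path to accuracy $\epsilon\in(0,1)$ needs at least $c_K\epsilon^{-1/4}$ $1$-pieces. Here $c_K>0$ depends only on $K$. In particular, the algorithms of [5, 6] have $\theta^k=\Omega(k^{-4})$ on this problem, for all admissible step lengths.*

*Proof.* Define $\mathcal F^\tau$, and $\mathcal F=\mathcal F^0$, by the ten independent equations

$$X_{11}=Y_{33}=1,\qquad X_{13}=X_{14}=X_{24}=X_{34}=0,\qquad X_{22}=Y_{22},$$

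$$Y_{23}=X_{12},\qquad X_{44}=X_{12}+\tau,\qquad Y_{44}+2Y_{12}+2X_{23}=\tau.$$

On $\mathcal F_0$ we have $X\bullet Y=X_{22}^2$, so the problem is monotone. Also, $Z^0\in\mathcal F^1$, and the pair $X^*=\mathrm{diag}(1,0,0,0)$, $Y^*=\mathrm{diag}(0,0,1,0)$ is a solution.

Let $Z\in\mathcal F^\tau\cap\mathcal M(K,\tau)$ with $\tau\le1$. Write $a=X_{12}$ and $z=X_{44}=a+\tau$. Constants in the rest of the proof depend only on $K$. We have

$$X\bullet Y=Y_{11}+X_{33}+X_{22}^2+\tau(a+Y_{44}),\qquad a\ge-\tau.$$

Hence $Y_{11},X_{33}=\mathcal O(\tau)$ and $X_{22}=Y_{22}=\mathcal O(\tau^{1/2})$. The $2\times2$ principal minors then give

$$a=\mathcal O(\tau^{1/4}),\qquad Y_{13}=\mathcal O(\tau^{1/2}),\qquad Y_{12},X_{23}=\mathcal O(\tau^{3/4}).$$

Thus $Y_{44}=\mathcal O(\tau^{3/4})$. Since $zY_{44}\ge\tau/K$, it follows that $z=\Theta(\tau^{1/4})$. Finally, the identity

$$2(X\circ Y)_{13}=Y_{13}+a^2+X_{23}Y_{12}+X_{33}Y_{13}$$

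shows that

$$Y_{13}+a^2=\mathcal O(\tau).\tag{5.8}$$

The path starts with $z=1$ and ends with $z\le z_*:=C\epsilon^{1/4}$. We may assume that $2z_*\le1$, since otherwise the claim holds with a small $c_K$. Every point of the path with $z\in[z_*,2z_*]$ has $\tau=\mathcal O(\epsilon)$.

If two such points lie on one $1$-piece, then so does their midpoint. Taking the second difference of (5.8) at these three points gives $(a-a')^2=\mathcal O(\epsilon)$, and hence $|z-z'|=\mathcal O(\epsilon^{1/2})$. Covering $[z_*,2z_*]$ therefore takes $\Omega(\epsilon^{-1/4})$ pieces. ∎

COROLLARY 5.5. *Fix $\gamma\in(0,1)$, $\zeta=1$, and $\eta=\infty$. Consider problems satisfying (F), and methods that move continuously through the sets $\mathcal F\cap\mathcal N(\gamma,\tau)$, $0<\tau\le1$, by one $p$-piece per step.*

(a) *For fixed $p$ and $n=2p+1$, the optimal worst-case number of steps from $Z^0$ to accuracy $\epsilon$ is $\Theta(\epsilon^{-1/(2p+2)})$ as $\epsilon\to0$.*

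(b) *Suppose that $p$ depends only on $L=\log(1/\epsilon)$. A step bound polynomial in $n$ and $L$ can be achieved if and only if $p=\Omega(L/\log L)$ as $L\to\infty$.*

*Proof.* Part (a) combines Theorems 5.1 and 5.3.

If $p=\Omega(L/\log L)$, apply Theorem 5.1 with order $p'=\min\{p,\lceil L\rceil\}$. The bound is polynomial because $\epsilon^{-1/(2p'+2)}=L^{\mathcal O(1)}$.

Otherwise, $p=o(L/\log L)$ along some sequence $L\to\infty$. Along this sequence, Theorem 5.3 eventually applies with $n=2p+1\le L$. Its bound is $\Omega(L^{-4}e^{L/(2p+2)})$, which exceeds every fixed power of $L$. ∎

These lower bounds come from the neighborhood. They do not conflict with the polynomial algorithms of [9], which measure centrality by the spectrum of $XY$ and may leave $\mathcal M(K,\tau)$. We have not determined the exact exponent of the particular algorithms of [5, 6]. With their longest predictor and best corrector steps, it lies between $1/4$ and $1/2$ by Theorems 5.4 and 3.4(a).
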